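# A Participation Threshold for Federated LoRA with Sketching and Independent Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated LoRA lets resource-limited clients fine-tune a shared model by training two small factors. The existing bound for its sketched, independently sampled version improves whenever a sampling probability is raised. However, its assumptions force the LoRA objective to be constant. We ask for which sampling probabilities such a bound can hold on nontrivial problems. We consider small constant learning rates $\eta$ and losses that are smooth in the weights, have bounded stochastic weight gradients, and meet a linear growth condition. For a client of data weight $a_n$ that trains $k_n$ of $\gamma$ components for $H$ local steps, set
$$q_n^*=\frac{a_n}{1-1/H+a_nk_n/\gamma}.$$
If every sampling probability is below its threshold, the expected squared gradient, averaged over $R$ rounds, is $O(1/(\eta R)+\eta)$ from any initialization. If two probabilities exceed their thresholds, every admissible global loss on square matrices can be split among the clients so that the expected loss and squared gradient grow exponentially for all small $\eta$. When $H\ge2$, three participants per round on average already permit this divergence. For scalar logistic regression with label skew, the long-run average squared gradient jumps from $O(\eta)$ to $\Omega(1/\eta)$ at the threshold.

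**Index Terms**—Federated learning, LoRA, client sampling, sketching, lower bounds.

## I. Introduction

Low-Rank Adaptation (LoRA) fine-tunes a weight matrix by adding a product $BA$ of two thin factors [2]. In federated LoRA, clients take several gradient steps on these factors and a server averages the results [3]. Weak devices can save work in two ways. They can train a random subset of the rank-one components, which is called sketching [4], or they can skip rounds.

Hou et al. [1] combine both options. They state a convergence bound of order $1/(\eta R)+\eta$ for arbitrary independent sampling probabilities $\mathbf q$ and sketch ranks $\mathbf k$, and use it to minimize wall-clock time. The bound decreases in every $q_n$. In their design problem, convergence therefore constrains participation only from below.

We show that convergence also constrains participation from above. Averaging multi-step updates pushes the norms of $B$ and $A$ apart, while sampling variance pulls them together. Both effects have order $\eta^2$, so lowering the learning rate does not change which one wins.

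### A. Related Works

*1) Client sampling and LoRA convergence:* Sampling probabilities are tuned for wall-clock time in [5], [6]. For smooth objectives, standard bounds improve with the number of participants [7]. LoRA objectives are generally not smooth in the factors [8], [9]. Under weight-space smoothness, [10] analyzes centralized gradient descent with a state-dependent step, and [11] studies centralized stochastic methods. The federated guarantee of [12] allows partial participation but assumes bounded factors. Other difficulties of federated LoRA have been traced to the rank constraint [13] and to the adapter's scaling constant [14]. To our knowledge, no earlier work identifies a participation threshold separating convergence from divergence at arbitrarily small constant learning rates.

*2) Balance between the factors:* Gradient flow conserves $AA^\top-B^\top B$ [15]. Large steps [16] and gradient noise [17] tend to rebalance the factors. Conversely, a second-order expansion of fully participating FedAvg shows that local steps increase the dispersion of client gradients [18]. These works are the closest precedents for our two competing effects. We find the exact point at which they cancel under sampling and sketching. We then prove what happens on each side over an unbounded horizon, including when the factors are too large for a Taylor expansion of the loss to be accurate.

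### B. Our Contributions

Proposition 1 below shows that the assumptions of [1] admit only constant LoRA objectives. Under weight-space smoothness, bounded stochastic weight gradients and linear growth, we prove the following for small constant $\eta$.

- We attach an explicit matrix $K$ to any unbiased sampling scheme with bounded weights that are i.i.d. over rounds. If $K\succ0$, the rate $O(1/(\eta R)+\eta)$ holds. The factors need not be bounded, and the admissible learning rate does not depend on the initialization.
- If $K$ has a negative direction orthogonal to the data weights, we construct exponentially divergent instances for square weight matrices of any size and any LoRA rank.
- For independent sampling, these conditions give the thresholds $q_n^*$. In a symmetric system they decide every probability except the threshold itself.
- We show that the same threshold governs a one-weight logistic regression problem with nonnegative convex client losses.

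## II. System Model

### A. Federated LoRA with Sketching

Client $n\in\{1,\dots,N\}$ has weight $a_n>0$, with $\sum_na_n=1$. Its loss is $\ell_n(W)$, where $W\in\mathbb R^{m\times p}$ is the change to the frozen model. The trainable parameters are $X=(B,A)$, with $B\in\mathbb R^{m\times\gamma}$ and $A\in\mathbb R^{\gamma\times p}$. Let $x_j$ be column $j$ of $B$, let $y_j$ be column $j$ of $A^\top$, and put $z_j=(x_j,y_j)$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$ for the Euclidean, Frobenius and nuclear norms.

Fix $1\le k_n\le\gamma$ and let $\rho_n=k_n/\gamma$. The sketch $S_n=\operatorname{diag}(s_{n,j})$ has entries $1/\rho_n$ on a uniformly random $k_n$-subset of indices and zero elsewhere. As in [1], [4], the objective is
$$F^S(X)=\sum_na_n\,\mathbb E\,\ell_n(BS_nA).\tag{1}$$

### B. Local Updates and Unbiased Aggregation

In each round, client $n$ starts from $X^{n,0}=X$ and draws one sketch. For $h=0,\dots,H-1$, it computes a stochastic gradient $G^{n,h}$ of $\ell_n$ at $W^{n,h}=B^{n,h}S_nA^{n,h}$ and sets
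$$x_j^{n,h+1}=x_j^{n,h}-\eta s_{n,j}G^{n,h}y_j^{n,h},\qquad y_j^{n,h+1}=y_j^{n,h}-\eta s_{n,j}(G^{n,h})^\top x_j^{n,h}.\tag{2}$$
All sketches and data samples are independent. The server's next iterate is
$$X^+=X+\sum_n\omega_n\,(X^{n,H}-X).\tag{3}$$
The vector $\omega$ is nonnegative, bounded, i.i.d. over rounds, and independent of the sketches and data. It satisfies $\mathbb E\omega_n=\lambda a_n$, where $\lambda>0$ is a server step size.

*Independent sampling* means $\omega_n=\lambda a_n\mathbb I_n/q_n$ with independent $\mathbb I_n\sim\text{Bernoulli}(q_n)$. The aggregation rule [1, Eq. (6)] is the case $\lambda=1$. We use the criterion of [1]:
$$\mathcal E_R=\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla F^S(X^r)\|^2.\tag{4}$$

## III. Convergence Analysis

### A. Assumptions

Theorem 1 of [1] requires smoothness in $(B,A)$, and its bound is finite only if $F^S$ is bounded below. The following strengthening of the observations in [8], [9] explains why we need different assumptions.

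**Proposition 1.** Suppose each $\ell_n$ is differentiable and each $F_n(B,A)=\ell_n(BA)$ has an $L$-Lipschitz gradient. If $F^S$ is bounded below, then $F^S$ is constant.

*Proof.* For $t>0$ we have $\nabla_BF_n(B/t,tA)=t\nabla_BF_n(B,A)$. Comparing the points $(B/t,tA)$ and $(0,tA)$ gives
$$\|\nabla_BF_n(B,A)-\nabla_BF_n(0,A)\|\le L\|B\|/t^2.$$
Letting $t\to\infty$ shows that $\ell_n(BA)=\ell_n(0)+\langle\nabla\ell_n(0),BA\rangle$ for all $B,A$. Thus $F^S(X)-F^S(0)$ is linear in $B$ for each $A$. Being bounded below, it vanishes. ∎

We place our assumptions on the weights instead.

**Assumption 1.** Each $\nabla\ell_n$ is $L$-Lipschitz. The stochastic gradients of $\ell_n$ are unbiased and have norm at most $G_{\max}$.

**Assumption 2.** There are $c_0>0$, $C_0\ge0$ and matrices $\Theta_n$ with $\sum_na_n\Theta_n=0$ such that
$$\langle\nabla\ell_n(W)-\Theta_n,W\rangle\ge c_0\|W\|-C_0\quad\text{for all }n,W.\tag{5}$$

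Unlike [1], we bound the weight gradients. The gradients with respect to the factors can still be arbitrarily large. Assumption 2 does not require convexity, but every coercive convex loss satisfies it with $\Theta_n=0$. Integrating (5) along rays gives $\ell_n(W)\ge\langle\Theta_n,W\rangle+\frac{c_0}2\|W\|-C$. Since $\mathbb ES_n=I$, it follows that
$$F^S(X)\ge\tfrac{c_0}2\|BA\|-C.\tag{6}$$
In particular, $F^*=\inf F^S$ is finite.

### B. Convergence Bound

Define the symmetric $N\times N$ matrix $K$ by
$$K_{nn'}=\mathbb E[\omega_n\omega_{n'}]\quad(n\ne n'),\qquad K_{nn}=\frac{\mathbb E\omega_n^2-(1-1/H)\,\mathbb E\omega_n}{\rho_n}.\tag{7}$$
It depends on neither the losses nor $\eta$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $K\succ0$. There are $\eta_0,C>0$, independent of $X^0$, such that for every $X^0$, every $0<\eta\le\eta_0$ and every $R\ge1$,
$$\mathcal E_R\le\frac{F^S(X^0)-F^*+C\|X^0\|^4}{\lambda\eta HR}+C\eta.\tag{8}$$

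*Proof outline.* The usual descent argument leaves an error that is quartic in the factors. When $K\succ0$, the squared imbalance between the factors decreases by a multiple of this same error, up to a remainder. That remainder is controlled by the shorter factor of each component, which Assumption 2 pulls toward zero. Combining the three quantities gives a Lyapunov function. Appendices A and B contain the full proof.

Note that $\eta$ may greatly exceed the reciprocal of the curvature at $X^0$, which can be of order $L\|X^0\|^2$.

## IV. Lower Bounds

A small example shows what happens when $K$ is not positive. Take scalar factors, $H=2$, and two clients with constant derivatives $+1$ and $-1$. Adopting either client's result multiplies $y^2-x^2$ by $(1-\eta^2)^2$. Averaging both results multiplies it by $(1+\eta^2)^2$. The next theorem turns this effect into divergence for any admissible global loss.

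### A. Exponential Divergence

**Theorem 2.** Suppose $\theta^\top K\theta<0$ for some $\theta\in\mathbb R^N$ with $\sum_na_n\theta_n=0$. Let $m=p$, $B^0=0$ and $A^0\ne0$. Let $\phi$ have a bounded Lipschitz gradient and satisfy $\langle\nabla\phi(W),W\rangle\ge c_0\|W\|-C_0$ with $c_0>0$.

Then there are client losses with $\sum_na_n\ell_n=\phi$ and stochastic gradients, satisfying Assumptions 1 and 2, and constants $\eta_0,c,C>0$, such that for all $0<\eta\le\eta_0$ and $r\ge1$,
$$\min\big\{\mathbb E\|\nabla F^S(X^r)\|^2,\ \mathbb EF^S(X^r)\big\}\ge c\,\eta\,(1+c\eta^2)^r-C.$$
In particular, $\mathcal E_R\to\infty$. The instance does not depend on $\eta$.

*Proof outline.* We add to $\phi$ linear terms that cancel in $F^S$. They make the imbalance grow geometrically. Once the factors are large, a single noisy step moves $BA$ far from the origin. Appendix C contains the full proof.

### B. Logistic Regression with Label Skew

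The individual losses in Theorem 2 can be unbounded below. The same threshold appears for a standard nonnegative loss with exact gradients.

**Theorem 3.** Let $m=p=\gamma=1$, let $N$ be even, and let $a_n=1/N$. Half the clients have loss $\log(1+e^{-w})$ and half have loss $\log(1+e^{w})$. Use exact gradients, $B^0=0$, $A^0\neq0$, and independent sampling with a common probability $q\in(0,1)$. Put
$$q^*=\frac{\lambda}{\lambda+N(1-1/H)}.$$
There are $\eta_0,c,C>0$ such that for all $0<\eta\le\eta_0$:

1. If $q<q^*$, then $\limsup_R\mathcal E_R\le C\eta$.
2. If $q>q^*$ and $R\ge C\eta^{-2}\log(1/\eta)$, then
$$\mathcal E_R\ge\frac c\eta\qquad\text{and}\qquad\frac1R\sum_{r<R}\Pr\big[F^S(X^r)-F^*\ge c\big]\ge c.$$

The proof is in Appendix D. In this example the algorithm starts at a global minimizer. Above the threshold it has constant excess loss in a constant expected fraction of the rounds, however small $\eta$ is.

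## V. Consequences for Independent Sampling and Sketching

Define $q_n^*$ by
$$\frac1{q_n^*}=\frac{k_n}{\gamma}+\frac{1-1/H}{\lambda a_n}.\tag{9}$$

**Corollary 1.** Under independent sampling:

1. If $q_n<q_n^*$ for all $n$, then (8) holds for every instance satisfying Assumptions 1 and 2.
2. If $q_n>q_n^*$ for at least two clients, then the divergent instances of Theorem 2 exist.
3. Case 2 applies whenever $H\ge2$ and $\sum_nq_n\ge1+\lambda H/(H-1)$. For $\lambda=1$, it suffices that $\sum_nq_n\ge3$.

*Proof.* Substituting the moments of $\omega$ into (7) gives
$$K=\lambda^2aa^\top+\lambda^2\operatorname{diag}\!\Big(\frac{a_n^2}{\rho_n}\Big(\frac1{q_n}-\frac1{q_n^*}\Big)\Big).$$
In case 1 this is positive definite. In case 2, take a nonzero $\theta\perp a$ supported on the two clients. For the last claim, note that $q_n^*<\lambda a_nH/(H-1)$. If at most one client exceeds its threshold, then $\sum_nq_n<1+\lambda H/(H-1)$. ∎

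The corollary has two design implications.

1) **Sampling probabilities.** With the rule of [1] and $H\ge2$, no bound uniform in $R$ can cover our loss class once three clients participate on average. Take the values $N=50$ and $H=10$ used in [1], with equal weights and full rank. Then $q^*=1/46$. The baseline $q=1/50$ is below the threshold, while the baselines $q=0.2$ and $q=1$ are above it.

2) **Sketch ranks and the server step.** Lowering $k_n$ raises $q_n^*$, but for $H\ge2$ never past $\lambda a_nH/(H-1)$. A server step is more effective. If $q_n\rho_n<1$ for all $n$, then any
$$\lambda>\max_n\frac{1-1/H}{a_n(1/q_n-\rho_n)}$$
restores (8) without changing the round time. By contrast, for $N,H\ge2$, full participation at full rank falls under case 2 for every $\lambda$. This is the configuration that minimizes the bound of [1].

**Remark 1 (Fixed-size sampling).** Take $N\ge2$, equal weights, full rank and $\lambda=1$, and average $M$ clients drawn uniformly without replacement. On $a^\perp$, the matrix $K$ has the single eigenvalue
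$$\frac1N\Big(\frac{N-M}{M(N-1)}-1+\frac1H\Big).$$
Its remaining eigenvalue is at least as large, because the off-diagonal entries are equal and nonnegative. For $H\ge2$, Theorem 1 therefore applies when $M=1$, and Theorem 2 applies for every $M\ge2$.

**Remark 2 (Scope).** Corollary 1 does not decide the boundary cases or the case in which exactly one client exceeds its threshold. The constants in (8) depend on the losses, the dimensions and the scheme, and we do not optimize them. The instability develops over roughly $\eta^{-2}$ rounds. Our lower bounds therefore do not exclude good results from short runs, such as the experiments of [1], or from a learning rate tuned to a known horizon.

## VI. Conclusion

We studied how far the convergence guarantee of [1] extends to nonconstant LoRA objectives. Under Assumptions 1 and 2, its rate holds when all sampling probabilities lie below the thresholds (9), and it can fail exponentially once two lie above them. A wall-clock design that relies on a horizon-free error bound must therefore limit participation or modify the algorithm, for example by enlarging the server step.

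## Appendix A: One-Round Estimates

Assume Assumptions 1 and 2 and $\eta\le1$. Positive constants $c,C$ may change between lines. They may depend on the instance and the scheme, but never on $\eta$, $R$ or the current iterate. In one-round estimates, $\mathbb E$ is conditional on the current iterate $X$, and $+$ marks the next iterate. We define the trajectories (2) for all clients, whether sampled or not.

Let $D=AA^\top-B^\top B$ if all $k_n=\gamma$. Otherwise let $D$ be the diagonal part of that matrix. Put $\Xi=\frac12(\|X\|^2-\|D\|_*)$.

If all $k_n=\gamma$, the algorithm commutes with $(B,A)\mapsto(BO,O^\top A)$ for orthogonal $O$. This map preserves $BA$, $F^S$, $\|\nabla F^S\|$, $\|X\|$ and the spectrum of $D$. In each one-round estimate we may therefore assume that the current $D$ is diagonal. Define
$$d_j=|y_j|^2-|x_j|^2,\qquad\xi_j=\min(|x_j|,|y_j|),\qquad\Pi=\sum_j|x_j||y_j|.$$
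Then
$$0\le\Xi=\sum_j\xi_j^2\le\Pi,\qquad\|D^+\|_*\ge\sum_j|d_j^+|.\tag{10}$$

Write $\delta z_j^{n,h}=(\delta x_j^{n,h},\delta y_j^{n,h})=z_j^{n,h+1}-z_j^{n,h}$, and set
$$\epsilon_j^2=\sum_{n,h}|\delta z_j^{n,h}|^2,\qquad\sigma=\sum_j|z_j|\epsilon_j,\qquad\nu=\mathbb E\sigma^2.$$
Bounded gradients and weights give the pathwise estimates
$$\epsilon_j\le C\eta|z_j|,\qquad|z_j^{n,h}-z_j|+|z_j^+-z_j|\le C\epsilon_j,\qquad\sum_j\epsilon_j^2\le C\eta\sigma.\tag{11}$$
In particular, all expectations below are finite. Expanding the products gives, for every possible sketch $S$,
$$\|W^{n,h}-W^{n,0}\|+\|B^+SA^+-BSA\|\le C\sigma.\tag{12}$$

**Lemma 1.** We have $\sum_na_n\mathbb E\|BS_nA\|\ge c\,\Pi$, where $c$ does not depend on the losses.

*Proof.* If all $k_n=\gamma$, diagonality of $D$ gives $x_i^\top x_j=y_i^\top y_j$ for $i\ne j$. Hence
$$\|BA\|^2=\sum_{i,j}(x_i^\top x_j)(y_i^\top y_j)\ge\sum_j|x_j|^2|y_j|^2\ge\Pi^2/\gamma.$$
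Otherwise choose $n$ with $k_n<\gamma$, and consider the seminorm $(w_j)_j\mapsto\mathbb E\|\sum_js_{n,j}w_j\|$ on tuples of matrices. If it vanishes, every $k_n$-subset sums to zero. Exchanging one index shows that all $w_j$ are equal, and hence zero. The seminorm is thus a norm, so it dominates $c\sum_j\|w_j\|$. Take $w_j=x_jy_j^\top$. ∎

For vectors $v=(v^{n,h})$, let $v_n=\sum_hv^{n,h}$ and define
$$\mathcal Q(v)=\Big|\sum_n\omega_nv_n\Big|^2-\sum_n\omega_n\Big(|v_n|^2-\sum_h|v^{n,h}|^2\Big).$$
This quadratic form has bounded coefficients. By (2),
$$\beta_j^{n,h}:=\eta s_{n,j}(x_j^{n,h})^\top G^{n,h}y_j^{n,h}=-\langle x_j^{n,h},\delta x_j^{n,h}\rangle=-\langle y_j^{n,h},\delta y_j^{n,h}\rangle.\tag{13}$$

**Lemma 2.** We have
$$|x_j^+|^2-|x_j|^2=-2\sum_{n,h}\omega_n\beta_j^{n,h}+\mathcal Q(\delta x_j),$$
and the same identity holds with $y$ in place of $x$. Consequently,
$$d_j^+-d_j=\mathcal Q(\delta y_j)-\mathcal Q(\delta x_j),\qquad\|D^+-D\|\le C\eta\sigma.\tag{14}$$

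*Proof.* Take $v=\delta x_j$. Expanding $|x_j^{n,H}|^2-|x_j|^2$ directly, and then step by step, gives
$$2\langle x_j,v_n\rangle+|v_n|^2=\sum_h\big(-2\beta_j^{n,h}+|v^{n,h}|^2\big).$$
Substitute this into the expansion of $|x_j+\sum_n\omega_nv_n|^2$. The proof for $y_j$ is identical, and subtraction gives the identity in (14).

With (11), this bounds the diagonal of $D^+-D$. If all $k_n=\gamma$, the pair $(Bu,A^\top u)$ obeys the same recursion for each unit vector $u$. The same argument then gives $|u^\top(D^+-D)u|\le C\sum_j\epsilon_j^2$, which bounds the whole matrix. ∎

**Lemma 3.** Fix $j$. Suppose the bounded families $(v^{n,h})_h$ and $\omega$ are mutually independent, and $v^{n,h}=0$ whenever $s_{n,j}=0$. If $K\succ0$, then $\mathbb E\mathcal Q(v)\ge c\sum_{n,h}\mathbb E|v^{n,h}|^2$. For any $K$ and any fixed $\theta,u$,
$$v^{n,h}=s_{n,j}\theta_nu\quad\Longrightarrow\quad\mathbb E\mathcal Q(v)=H^2\,\theta^\top K\theta\,|u|^2.\tag{15}$$

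*Proof.* Let $\bar v_n=\mathbb Ev_n$, and put
$$\alpha_n=\mathbb E|v_n|^2-|\bar v_n|^2/\rho_n,\qquad\alpha_n'=\sum_h\mathbb E|v^{n,h}|^2-\mathbb E|v_n|^2/H.$$
Both are nonnegative by Cauchy–Schwarz. For $\alpha_n$, this uses that $v_n$ vanishes outside an event of probability $\rho_n$. Independence and (7) give
$$\mathbb E\mathcal Q(v)=\sum_{n,n'}K_{nn'}\langle\bar v_n,\bar v_{n'}\rangle+\sum_n\big(\rho_nK_{nn}\alpha_n+\lambda a_n\alpha_n'\big).$$
If $K\succ0$, this is at least $c\sum_n(|\bar v_n|^2+\alpha_n+\alpha_n')$. The first claim follows because $\sum_h\mathbb E|v^{n,h}|^2=\alpha_n'+(\alpha_n+|\bar v_n|^2/\rho_n)/H$. In (15), $\alpha_n=\alpha_n'=0$ and $\bar v_n=H\theta_nu$. ∎

**Lemma 4.** Let $\beta=2\sum_{n,h,j}\mathbb E[\omega_n\beta_j^{n,h}]$. Then
$$\beta\ge\eta\,(c_*\Pi-C_*-C\sqrt\nu),\tag{16}$$
where $c_*>0$ and $C_*\ge0$ depend on the losses only through $c_0$ and $C_0$. Moreover, $\Xi^+\le\Xi+\zeta$ for a random variable $\zeta$ with
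$$|\zeta|\le C\sigma,\qquad\mathbb E\zeta\le-\eta\,(c_*\Xi-C_*-C\sqrt\nu).\tag{17}$$

*Proof.* By unbiasedness,
$$\beta=2\lambda\eta\sum_{n,h}a_n\mathbb E\langle\nabla\ell_n(W^{n,h}),W^{n,h}\rangle.$$
Apply (5), and then replace $W^{n,h}$ by $BS_nA$ using (12). The terms involving $\Theta_n$ cancel, since $\mathbb ES_n=I$ and $\sum_na_n\Theta_n=0$. Lemma 1 gives (16).

For each $j$, select whichever of $x_j,y_j$ is shorter at $X$. Let $\zeta$ be the total change in the squared norms of the selected vectors. By (10), $\Xi^+\le\Xi+\zeta$. Lemma 2 and (11) give $\zeta=-2\sum_{n,h,j}\omega_n\beta_j^{n,h}+O(\eta\sigma)$. Also $|\beta_j^{n,h}|\le C|z_j|\epsilon_j$ by (13). Now (17) follows from (16) and $\Xi\le\Pi$. ∎

## Appendix B: Proof of Theorem 1

Throughout, $\eta$ is below a constant that does not depend on $X$.

*Step 1: The imbalance.* Suppose $|y_j|\ge|x_j|$. By (2) and (11), $|\delta y_j^{n,h}|\le C\eta(\xi_j+\epsilon_j)$. Apply Lemma 3 to $\delta x_j$ in (14). For small $\eta$,
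$$\mathbb E[d_j^+-d_j]\le-c\,\mathbb E\epsilon_j^2+C\sum_{n,h}\mathbb E|\delta y_j^{n,h}|^2\le-\tfrac c2\,\mathbb E\epsilon_j^2+C\eta^2\xi_j^2.$$
Multiply by $d_j=|z_j|^2-2\xi_j^2\ge0$. Using $\epsilon_j\le C\eta|z_j|$ and $\xi_j^2|z_j|^2\le2|x_j|^2|y_j|^2$, we get
$$d_j\,\mathbb E[d_j^+-d_j]\le-c|z_j|^2\mathbb E\epsilon_j^2+C\eta^2|x_j|^2|y_j|^2.$$
Exchanging $x$ and $y$ gives the same bound when $d_j<0$. Since $D$ is diagonal,
$$\|D^+\|^2-\|D\|^2=2\sum_jd_j(d_j^+-d_j)+\|D^+-D\|^2.$$
With (14) and $\sigma^2\le\gamma\sum_j|z_j|^2\epsilon_j^2$, this yields
$$\mathbb E\|D^+\|^2-\|D\|^2\le-c\nu+C\eta^2\Pi^2.\tag{18}$$

*Step 2: Replacing $\Pi$ by $\Xi$.* Using the shorter factor in (13) gives $|\beta_j^{n,h}|\le C(\xi_j+\epsilon_j)\epsilon_j$. By Cauchy–Schwarz, (11) and Jensen's inequality,
$$\beta\le C(\eta\,\Xi\sqrt\nu)^{1/2}+C\eta\sqrt\nu.$$
Compare this with (16) and square:
$$\eta^2\Pi^2\le C\eta^2(1+\nu)+C\eta\,\Xi\sqrt\nu.$$
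Substituting into (18) and applying Young's inequality gives, for small $\eta$,
$$\mathbb E\|D^+\|^2-\|D\|^2\le-c_1\nu+C_1\eta^2(1+\Xi^2).\tag{19}$$

*Step 3: The shorter factors.* Since $0\le\Xi^+\le\Xi+\zeta$, (17) and Young's inequality give
$$\mathbb E(\Xi^+)^2-\Xi^2\le2\Xi\,\mathbb E\zeta+\mathbb E\zeta^2\le-c_2\eta\,\Xi^2+C_2(\eta+\nu).\tag{20}$$

*Step 4: The objective.* Apply the smoothness of each $\ell_n$ together with (12). The second-order part $(B^+-B)S(A^+-A)$ of the weight change has norm at most $C\eta\sigma$. Hence
$$F^S(X^+)\le F^S(X)+\langle\nabla F^S(X),X^+-X\rangle+C(\eta\sigma+\sigma^2).$$
Let $g_j=\nabla_{z_j}F^S(X)$. Then $\sum_na_n\mathbb E\,\delta z_j^{n,0}=-\eta g_j$, so $\eta|g_j|\le\mathbb E\epsilon_j$. Assumption 1, (11) and (12) also give
$$|\mathbb E\,\delta z_j^{n,h}-\mathbb E\,\delta z_j^{n,0}|\le C\eta\,\mathbb E[\epsilon_j+|z_j|\sigma].$$
Therefore $\mathbb E\langle\nabla F^S,X^+-X\rangle$ differs from $-\lambda\eta H\|\nabla F^S\|^2$ by at most
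$$C\sum_j\mathbb E\epsilon_j\,\big(\mathbb E\epsilon_j+|z_j|\mathbb E\sigma\big)\le C(\eta\sqrt\nu+\nu).$$
It follows that
$$\mathbb EF^S(X^+)-F^S(X)\le-\lambda\eta H\|\nabla F^S(X)\|^2+C_3(\eta^2+\nu).\tag{21}$$

*Step 5: Combining the estimates.* Put $M_1=(C_3+1)/c_1$ and $M_2=M_1C_1/c_2$, and define
$$\Phi=F^S+M_1\|D\|^2+M_2\eta\,\Xi^2.$$
Add (19)–(21) with the corresponding weights. The $\Xi^2$ terms cancel, and the coefficient of $\nu$ is $-1+M_2C_2\eta$, which is negative for small $\eta$. Thus
$$\mathbb E\Phi(X^+)\le\Phi(X)-\lambda\eta H\|\nabla F^S(X)\|^2+C\eta^2.$$
Sum over rounds, and use $\Phi\ge F^*$ and $\Phi(X^0)\le F^S(X^0)+C\|X^0\|^4$. ∎

## Appendix C: Proof of Theorem 2

Let $\mu=-H^2\theta^\top K\theta>0$. For $T\ge1$ to be chosen, define
$$\ell_n(W)=\phi(W)+T\theta_n\operatorname{tr}W,\qquad G^{n,h}=\nabla\ell_n(W^{n,h})+\chi^{n,h}I,$$
where the $\chi^{n,h}$ are independent fair signs. Both assumptions hold, with $\Theta_n=T\theta_nI$ and the constants $c_0,C_0$ of $\phi$. In Step 1, only constants written $C_T$ depend on $T$. We require $\eta T^2\le1$.

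*Step 1: The factors grow.* We have $|z_j^{n,h}-z_j|\le C\eta T|z_j|$. Hence
$$\delta x_j^{n,h}=-\eta Ts_{n,j}\theta_ny_j+O(\eta|z_j|),\qquad\delta y_j^{n,h}=-\eta Ts_{n,j}\theta_nx_j+O(\eta|z_j|).$$
By (14) and (15), $\mathbb Ed_j^+=(1+\mu\eta^2T^2)d_j+O(\eta^2T|z_j|^2)$. Together with (10), this gives
$$\mathbb E\|D^+\|_*\ge(1+\mu\eta^2T^2)\|D\|_*-C_4\eta^2T\|X\|^2.$$
Since $\sqrt\nu\le C_T\eta\|X\|^2$, Lemma 4 gives
$$\mathbb E\Xi^+\le\Xi-c_*\eta\,\Xi+C_*\eta+C_T\eta^2\|X\|^2.$$
Let $M=3C_4T/c_*$ and $V=\|D\|_*-M\eta\,\Xi$. Using $\|X\|^2=\|D\|_*+2\Xi$, we obtain
$$\mathbb EV^+-V\ge\eta^2\big[(\mu T^2-C_4T-C_T\eta)\|D\|_*+(C_4T-C_T\eta)\Xi-MC_*\big].$$
Set $C_5=6C_4C_*/(\mu c_*)$, and fix
$$T\ge\max\{1,\ 4C_4/\mu,\ 2C_5/\|A^0\|^2\}.$$
For all sufficiently small $\eta$, the drift bound and $V\le\|D\|_*$ imply
$$\mathbb EV^+-C_5/T\ge\big(1+\tfrac\mu2\eta^2T^2\big)(V-C_5/T).$$
Initially $V=\|A^0\|^2$, and always $V\le\|X\|^2$. Therefore
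$$\mathbb E\|X^r\|^2\ge\tfrac12\|A^0\|^2\big(1+\tfrac\mu2\eta^2T^2\big)^r.\tag{22}$$

*Step 2: The product grows.* Condition on all randomness in the round except $\chi=\chi^{1,H-1}$. With $b_j=\eta\omega_1s_{1,j}\ge0$, we can write
$$x_j^+=\bar x_j-\chi b_jy_j^{1,H-1},\qquad y_j^+=\bar y_j-\chi b_jx_j^{1,H-1}.$$
Here $(\bar x_j,\bar y_j)$ and $z_j^{1,H-1}$ do not depend on $\chi$, and both lie within $C_T\eta|z_j|$ of $z_j$. Since $\chi^2=1$, the trace of $B^+A^+$ has the form $t_0-\chi t_1$, where for small $\eta$
$$t_1=\sum_jb_j\big(\bar x_j^\top x_j^{1,H-1}+\bar y_j^\top y_j^{1,H-1}\big)\ge\tfrac12\sum_jb_j|z_j|^2.$$
Now $\mathbb E_\chi|t_0-\chi t_1|\ge t_1$ and $\mathbb Eb_j=\eta\lambda a_1$. Thus
$$\mathbb E\|B^+A^+\|\ge c\eta\|X\|^2.\tag{23}$$

*Step 3: The loss and gradient grow.* The bound on $\mathbb EF^S(X^r)$ follows from (6), (22) and (23). For the gradient, (5) and Lemma 1 give
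$$c\Pi-C_0\le\sum_na_n\mathbb E\langle\nabla\ell_n(BS_nA),BS_nA\rangle=\sum_j\langle\nabla_{x_j}F^S,x_j\rangle.$$
Each summand on the right also equals $\langle\nabla_{y_j}F^S,y_j\rangle$. Choosing the shorter factor for each $j$ bounds the sum by $\|\nabla F^S\|\sqrt\Xi\le\|\nabla F^S\|\sqrt\Pi$. Young's inequality then gives
$$\|\nabla F^S\|^2\ge c\Pi-C\ge c\|BA\|-C.$$
Apply (22) and (23) again. ∎

## Appendix D: Proof of Theorem 3

The losses are $\ell_n(w)=\phi(w)+\theta_nw$, where $\phi(w)=\log(2\cosh(w/2))$, $\theta_n=\pm\frac12$ and $\sum_n\theta_n=0$. Both assumptions hold, so part 1 follows from Corollary 1.

Let $q>q^*$. The formula for $K$ in the proof of Corollary 1 gives $\mu=-H^2\theta^\top K\theta>0$. Constants may now depend on $A^0$. Put
$$w=xy,\qquad f=|\phi'(w)|=\tfrac12|\tanh(w/2)|,\qquad\tau=\min(1,\eta|z|^2).$$
Then $F^S=\phi(w)$ and $\|\nabla F^S\|^2=|z|^2f^2$. A bar denotes the expectation averaged over rounds $0,\dots,R-1$. We assume that $\eta$ is small and $R\ge C\eta^{-2}\log(1/\eta)$ with $C$ large.

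*Step 1: The error or the factors must be large.* Let $u=y+x$ and $v=y-x$, so that $d=uv$ and $4w=u^2-v^2$. A local step with derivative $g$ multiplies $u$ by $1-\eta g$ and $v$ by $1+\eta g$. The derivatives $g^{n,h}$ are bounded, so expanding these products in (3) gives, uniformly in $X$,
$$d^+/d=1-\eta^2\mathcal Q(g)+O(\eta^3).$$
In particular, $d$ stays positive.

Since $|w^{n,h}-w|\le C\eta|z|^2$, we have $|g^{n,h}-\theta_n|\le f+C\tau$. By (15),
$$\mathbb E\log(d^+/d)\ge\eta^2\big(\mu/2-C(f+\tau)\big).$$
After enlarging $C$, the same lower bound holds for the expected increment of $\psi=\min\{\log(\eta d),0\}$. Indeed, the truncation is inactive when $\eta d\le\frac12$. Otherwise $\tau\ge\frac12$ and the increment is at least $-C\eta^2$. Summing over rounds and using $\psi\le0$ gives
$$\bar f+\bar\tau\ge c.\tag{24}$$

*Step 2: Large factors cause error.* Suppose $w\le0$. With probability $q(1-q)^{N-1}$, the only participant is a designated client with loss $\log(1+e^{-w})$. All its derivatives are negative, and the first is at most $-\frac12$. With $\omega=\lambda/(Nq)$, this gives
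$$u^+/u\ge1+\omega\eta/2,\qquad0\le v^+/v\le1-\omega\eta/2.$$
Hence $4(w^+-w)\ge\omega\eta|z|^2$. If $w>0$, a client of the other type produces the opposite displacement. Since $f\ge c\min(1,|w|)$, in both cases
$$\Pr[f+f^+\ge c\tau\mid X]\ge q(1-q)^{N-1}.\tag{25}$$
Thus $\bar\tau\le C\bar f+C/R$, and (24) yields $\bar f\ge c$. As $f\le\frac12$, a constant expected fraction of the rounds has $f$ bounded away from zero. The inequality $\phi(w)-\phi(0)\ge2f^2$ now proves the claim about the excess loss.

*Step 3: The gradient criterion.* Each map $w\mapsto w\ell_n'(w)$ is Lipschitz, so $\beta=2\lambda\eta Hw\phi'(w)+O(\eta^2|z|^2)$. Also $w\phi'(w)\ge4f^2$. Lemma 2 therefore gives
$$\mathbb E|z^+|^2-|z|^2\le-c\eta f^2+C\eta^2|z|^2.$$
Sum over rounds. Since $\overline{f^2}\ge c$ and $R\ge\eta^{-2}$, we obtain $\overline{|z|^2}\ge2\kappa/\eta$ for some constant $\kappa\in(0,1)$.

Finally, $|z^+|\ge|z|/2$ for small $\eta$. By (25),
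$$|z|^2f^2+\mathbb E\big[|z^+|^2(f^+)^2\big]\ge c|z|^2\tau^2\ge c\kappa^2\big(|z|^2-\kappa/\eta\big).$$
Averaging over rounds gives $\mathcal E_{R+1}\ge c/\eta$. Enlarging the constant in the condition on $R$ completes the proof. ∎
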